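# Adversarially Robust Generalization Bounds for Node Classification: An Edge Attack Costs Exactly a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) for node classification are trained on a few labeled nodes. They are attacked by an adversary who edits the graph once, so as to misclassify as many nodes as possible. We determine how closely the optimal robust risk can be approached in this setting. Using the PAC-Bayesian framework, we give a learning rule for graph convolutional networks and message passing networks whose robust risk is at most twice the best robust margin risk, plus $\tilde O(m^{-1/2})$ for $m$ labels. The bound assumes no independence between nodes and does not grow with their number. We then prove that the factor two is optimal. If the adversary can flip $k$ edges and each $n$-node training graph carries at most $c\,k\log(n/k)$ labels, no algorithm achieves a smaller factor, whatever it outputs and however many graphs it sees. In particular, a fixed-size network can have robust accuracy close to 75% while no learner does noticeably better than a coin flip. For $k\le n^{0.99}$, this label threshold is tight up to a constant.

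**Keywords:** adversarially robust generalization, node classification, PAC-Bayesian analysis, graph neural networks

## 1. Introduction

Semi-supervised node classification is a central application of GNNs (Kipf and Welling, 2017). It is also the main target of adversarial attacks on graphs. In the usual evaluation, the adversary has a global budget of edge flips, produces one perturbed graph, and is scored by the fraction of misclassified nodes (Xu et al., 2019; Geisler et al., 2021; Gosch et al., 2023).

For graph classification, Sun and Lin (2024) prove PAC-Bayesian robust generalization bounds for the graph convolutional network (GCN) and the message passing GNN (MPGNN). Their GCN bound is unchanged by arbitrary rewiring, and they conclude that edge attacks matter for optimization more than for generalization. They note that their analysis does not reach node classification, where the samples are dependent.

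Dependence is not the only obstacle. The best attack depends on all the labels of a graph, and the learner sees few of them. The robust loss is therefore unknown even on a training graph. An attack on the labeled nodes alone is a poor substitute, since it concentrates the whole budget on them.

We show that this obstacle has an exact price.

- **A factor of two is attainable (Theorem 4.1).** For any threat model and any distribution of labeled graphs, a statistic computed from one label per graph determines the robust risk within a factor of two. For GCN, its sample complexity matches the graph-level bound of Sun and Lin up to logarithms. The result also covers a single graph with arbitrary fixed labels.
- **No smaller factor is attainable (Theorem 4.4).** This holds for every algorithm, even one that must compete with only a constant number of six-layer networks. It persists on bounded-degree graphs, with unlimited training graphs and a constant fraction of each graph labeled.
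- **The barrier ends at order $k\log n$ labels per graph (Proposition 4.5).** For $k\le n^{0.99}$, this matches the lower bound.

The upper bound uses a random attack that never looks at the labels. It is chosen so that two independent runs disagree on as many nodes as possible. For every labeling, it causes at least half of the worst-case error. Its error is an average over nodes, which we control by a multiscale PAC-Bayesian argument. For the lower bound, we let $k$ edge flips write a codeword into a network's predictions. The code is chosen so that a small set of labels cannot reveal whether this is harmful.

**Notations.** We write $[n]=\{1,\dots,n\}$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a matrix $H$, the vector of its Euclidean row norms is $|H|$. Inequalities between vectors are entrywise.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 contains the main results, and Section 5 discusses their limits. The remaining proofs are in the appendix.

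## 2. Related Work

**Generalization Bounds.** Neyshabur et al. (2018) derive margin bounds from Gaussian weight perturbations. Liao et al. (2021) and Ju et al. (2023) develop this approach for GNNs. Sun and Lin (2024) extend it to robust graph classification, and Liang et al. (2026) study that setting with anisotropic posteriors. In these works, the loss of each training example is fully observed.

**Adversarial Attack and Defense.** Xu et al. (2019) and Gosch et al. (2023) train against a global edge budget, using pseudo-labels for unlabeled nodes. Schuchardt et al. (2021) show, in the context of certification, that one shared attack can be far weaker than a separate attack on each node.

**Adversarial Generalization with Few Labels.** Robust node classification has been studied through transductive Rademacher complexity (Wen et al., 2025) and stability (Cao et al., 2025). These tools control averages of per-node losses. To our knowledge, the best achievable risk under a shared attack has not been determined.

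The closest results in form are those of Attias et al. (2022), for examples with a single label. If the optimal robust error is $\eta$, they attain $3\eta$ with a number of labels proportional to a combinatorial dimension, and they rule out factors below $3/2$ with that many labels. In their setting, $O(\varepsilon^{-2}\log N)$ labels always give excess error $\varepsilon$ for $N$ hypotheses. Our barrier holds for constant $N$ and any number of examples.

**Borrowed Techniques.** Lemma 4.2(a) is a form of the minimum enclosing ball argument for approximate furthest neighbors (Goel et al., 2001). Chaining was combined with PAC-Bayesian bounds by Audibert and Bousquet (2007). Our lower bound uses sparse random parities, as in property testing (Ben-Sasson et al., 2005), and the expander encoding of Alon et al. (1992).

## 3. Preliminaries

### 3.1 Problem Setup

A graph $G=(X,A)$ has features $X\in\mathbb R^{n\times h_0}$ and the adjacency matrix $A$ of a simple undirected graph on $[n]$. Its labels form a vector $y\in[K]^n$. The pair $(G,y)$ has an arbitrary distribution $\mathcal D$.

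To form the training set $S$, we draw $(G_i,y^i)\sim\mathcal D$ for $i\in[m]$, together with $s\ge1$ uniform nodes of each $G_i$, all independently. The learner sees the graphs, the chosen nodes and their labels. If $\mathcal D$ is a point mass and $s=1$, this is transductive learning on one graph with $m$ labels. We assume throughout that the quantities we integrate are measurable.

**GCN and MPGNN.** With $H_0=X$, define
$$
H_j=\phi_j\big(XU_j+\rho_j(P_G\,\psi_j(H_{j-1})W_j)\big),\quad j\in[l-1],\qquad f_w(G)=H_{l-1}W_l\in\mathbb R^{n\times K}.
$$
The activations act entrywise, and $w$ collects the weights. Omitting $W_1$, that is, fixing it to zero, gives MPGNN. For GCN, all $U_j$ are omitted, $\phi_j$ is ReLU, $\rho_j$ and $\psi_j$ are the identity, and
$$
P_G=\tilde D^{-1/2}(A+I)\tilde D^{-1/2},\tag{1}
$$
where $\tilde D$ is the degree matrix of $A+I$. These are the models of Sun and Lin (2024) without the final pooling.

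**Margin Loss.** A threat model assigns to $G$ a nonempty set $\mathcal U(G)$ of graphs on the same nodes. The *$k$-edge attack* keeps $X$ and inserts or deletes at most $k$ edges. For $\gamma\ge0$, let
$$
r_\gamma(f;G,y)=\max_{G'\in\mathcal U(G)}\frac1n\sum_{v=1}^n\mathbb 1\Big\{f(G')_{v,y_v}-\max_{j\ne y_v}f(G')_{v,j}\le\gamma\Big\}.
$$
The robust margin risk is $R_{\mathcal D,\gamma}(f)=\mathbb E\,r_\gamma(f;G,y)$, and the robust risk is $R_{\mathcal D,0}(f)$.

**Disagreement Loss.** Identify a label vector $z\in\{0,1,\dots,K\}^n$ with the $n\times(K+1)$ matrix of its one-hot rows. The value $0$ stands for abstention. For matrices of this size, put
$$
\langle z,z'\rangle=\frac1n\sum_v z_v\cdot z'_v,\qquad \|z\|^2=\langle z,z\rangle,\qquad d(z,z')=1-\langle z,z'\rangle .
$$
On label vectors, $d$ is the normalized Hamming distance.

A *decision rule* $g$ maps graphs to label vectors. Its robust risk is $R(g)=\mathbb E\max_{G'\in\mathcal U(G)}d(g(G'),y)$. The *$\gamma$-decision* of $f$ outputs at each node the class whose margin exceeds $\gamma$, and abstains if there is none. Its robust risk equals $R_{\mathcal D,\gamma}(f)$.

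Let $c_g(G)$ be the point of minimum norm in the convex hull of the finite set $\{g(G'):G'\in\mathcal U(G)\}$. Each point $c$ of this hull is the mean prediction under some random attack, and $1-\|c\|^2$ is the expected disagreement between two independent runs of that attack. Thus $c_g(G)$ corresponds to the attack of maximum disagreement. It does not depend on $y$.

For a training example with labeled nodes $v_1,\dots,v_s$, define
$$
\ell(g)=\frac1s\sum_{t=1}^s\big(1-c_g(G)_{v_t,y_{v_t}}\big)\in[0,1].
$$
Its mean is $\Lambda(g)=\mathbb E\,d(c_g(G),y)$. Its average over $S$ is denoted by $\hat\Lambda_S(g)$.

### 3.2 Background of PAC-Bayesian Analysis

We use a standard second-moment inequality (compare Seldin et al., 2012). A proof is in Appendix A.2.

**Lemma 3.1.** *Let $Z,Z_1,\dots,Z_m$ be i.i.d., let $\varphi(\mathbf w,Z)\in[-1,1]$, and fix a prior $Q_0$ and $\kappa\in(0,1]$. With probability at least $1-\delta$, every distribution $Q$ satisfies*
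$$
\mathbb E_{\mathbf w\sim Q}\Big[\mathbb E_Z\varphi-\frac1m\sum_i\varphi(\mathbf w,Z_i)\Big]\le\kappa\,\mathbb E_{\mathbf w\sim Q}\mathbb E_Z\varphi^2+\frac{KL(Q\|Q_0)+\log(1/\delta)}{\kappa m}.
$$

### 3.3 Assumptions

**Assumption 3.2.** Every attacked graph $G'=(X',A')$ satisfies $\|X'\|_F\le B\sqrt n$. The matrix $P_{G'}$ has nonnegative entries, and $\|P_{G'}\|_2\le p$.

The first condition follows from $\|X'\|_2\le B$, and also from a bound $B$ on each row. For the matrix (1), $p=1$ under every edge attack.

**Assumption 3.3.** All widths, including $h_0$ and $K$, are at most $h$. The activations are 1-Lipschitz and vanish at zero. The weights range over the set $\mathcal W$ defined by
$$
\|W_j\|_2\le M_j,\qquad \|U_j\|_2\le M'_j,\qquad \sum_j\frac{\|W_j\|_F^2}{M_j^2}+\sum_j\frac{\|U_j\|_F^2}{M_j'^2}\le\Phi .
$$
An omitted matrix has bound $0$ and is left out of the sums.

Other Lipschitz constants can be absorbed into the weights. The *envelope* $a(G)\in\mathbb R^n$ of a graph is given by
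$$
a_0=|X|,\qquad a_j=M'_j|X|+M_jP_Ga_{j-1},\qquad a(G)=M_la_{l-1}.
$$
It does not depend on $w$. By the triangle inequality, every attacked graph satisfies
$$
\frac1n\sum_va(G')_v^2\le\Gamma^2,\qquad \Gamma:=BM_l\Big(\prod_{j=1}^{l-1}pM_j+\sum_{i=1}^{l-1}M'_i\prod_{j=i+1}^{l-1}pM_j\Big).\tag{2}
$$
For GCN, $\Gamma=B\prod_{j=1}^lM_j$.

## 4. Robust Generalization Bounds

### 4.1 Generalization Bounds for GCN and MPGNN

Fix $0<\gamma\le\Gamma$, $\delta\in(0,1)$ and $m\ge2$. Set
$$
\bar h=\Big(2\sqrt h+\sqrt{2\log(2lm^2)}\Big)^2,\qquad C=\frac{43\,\Gamma^2l^2\bar h\,\Phi}{\gamma^2}+\log\frac{2m}\delta,\qquad \Delta=\sqrt{\frac Cm}.
$$
We assume $\Delta\le1$, since the bounds below are otherwise vacuous. Let $J=\lfloor\log_4(1/\Delta)\rfloor$ and $\nu_j=\gamma/(8l\Gamma2^j\sqrt{\bar h})$.

Given $w$, draw independent copies $\mathbf w=(w_0,\dots,w_J)$ as follows. In $w_j$, each weight matrix with spectral bound $M$ receives i.i.d. $\mathcal N(0,\nu_j^2M^2)$ noise in its entries.

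The *level* of a node $v$ in $G'$ is the least integer $i\ge0$ with $a(G')_v\le2^i\Gamma$. At a node of level $i\le j$, the rule $g^j_{\mathbf w}$ outputs the $\gamma/2$-decision of $f_{w_i}$. At all other nodes it abstains. Our training criterion is
$$
\hat\Lambda_{S,\gamma}(w)=\mathbb E_{\mathbf w}\,\hat\Lambda_S(g^J_{\mathbf w}).
$$

**Theorem 4.1 (Robust Generalization Bounds for Node Classification).** *Let Assumptions 3.2 and 3.3 hold, and put $\varepsilon_m=19\log(em)\sqrt{C/m}$. For any threat model, any $\mathcal D$ and any $s\ge1$, with probability at least $1-\delta$, all $w\in\mathcal W$ satisfy*
$$
R_{\mathcal D,0}(f_w)\le2\hat\Lambda_{S,\gamma}(w)+\varepsilon_m\qquad\text{and}\qquad\hat\Lambda_{S,\gamma}(w)\le R_{\mathcal D,\gamma}(f_w)+\varepsilon_m .
$$
*In particular, a minimizer $\hat w$ of $\hat\Lambda_{S,\gamma}$ over $\mathcal W$ satisfies*
$$
R_{\mathcal D,0}(f_{\hat w})\le2\inf_{w\in\mathcal W}R_{\mathcal D,\gamma}(f_w)+3\varepsilon_m .
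$$

The proof needs two lemmas. The first shows that the attack of maximum disagreement is within a factor of two of optimal for all labelings at once, and that its mean prediction is stable.

**Lemma 4.2.** *Let $Z,Z'$ be nonempty sets of label vectors, and let $c,c'$ be the minimum-norm points of their convex hulls.*

*(a) Every label vector $y$ satisfies $d(c,y)\le\max_{z\in Z}d(z,y)\le2d(c,y)$.*

*(b) If each point of either set is within distance $t$ of the other set, measured by $d$, then $\|c-c'\|^2\le2t$.*

*Proof.* The optimality of $c$ gives $\langle c,z\rangle\ge\|c\|^2$ for all $z\in Z$.

(a) The first inequality holds because $d(\cdot,y)$ is affine. For the second, $\|z\|=\|y\|=1$ gives
$$
\|z-c\|^2\le1-\|c\|^2,\qquad\|y-c\|^2=1-2\langle c,y\rangle+\|c\|^2 .
$$
Hence $d(z,y)=\frac12\|z-y\|^2\le\|z-c\|^2+\|y-c\|^2\le2d(c,y)$.

(b) The entries of $c$ lie in $[0,1]$, so $\langle c,z'\rangle\ge\|c\|^2-t$ for all $z'\in Z'$. Averaging gives $\langle c,c'\rangle\ge\|c\|^2-t$. By symmetry, $\langle c,c'\rangle\ge\|c'\|^2-t$. Adding the two inequalities proves the claim. ∎

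Part (a) implies that every decision rule satisfies
$$
\Lambda(g)\le R(g)\le2\Lambda(g).\tag{3}
$$

The second lemma is a node-wise version of the perturbation bounds of Neyshabur et al. (2018) and Sun and Lin (2024).

**Lemma 4.3.** *Let $w\in\mathcal W$ and $\tau\le1/l$. Suppose that $\|W'_j-W_j\|_2\le\tau M_j$ and $\|U'_j-U_j\|_2\le\tau M'_j$ for all $j$. Then $|f_{w'}(G)-f_w(G)|\le2l\tau\,a(G)$ for every attacked graph $G$.*

*Proof.* Since $P_G$ is nonnegative, $|P_GH|\le P_G|H|$. Induction then gives $|H_j|\le a_j$. Put $t_j=(1+\tau)^j-1$, and suppose that $|H'_{j-1}-H_{j-1}|\le t_{j-1}a_{j-1}$, which holds for $j=1$. Then
$$
\begin{aligned}
|H'_j-H_j|&\le\tau M'_j|X|+M_jP_G\big((1+\tau)|H'_{j-1}-H_{j-1}|+\tau|H_{j-1}|\big)\\
&\le\tau M'_j|X|+t_jM_jP_Ga_{j-1}\le t_ja_j .
\end{aligned}
$$
The same step at the last layer gives the bound $t_l\,a(G)$. Finally, $t_l\le e^{l\tau}-1\le2l\tau$. ∎

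*Proof of Theorem 4.1.*

**Comparison with the Unperturbed Network.** A standard Gaussian matrix with at most $h$ rows and columns has spectral norm above $2\sqrt h+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). There are at most $2l(J+1)\le2lm$ noise matrices. So, with probability at least $1-1/m$ over $\mathbf w$, Lemma 4.3 applies to every $w_i$ with $\tau=\gamma/(8l\Gamma2^i)$.

On this event, at any node of level $i\le J$ in any attacked graph, the outputs of $f_{w_i}$ and $f_w$ differ by at most $\gamma/4$. Their margins therefore differ by at most $\gamma/2$. By (2), the nodes of level above $j$ form a fraction at most $4^{-j}$ of the graph. Thus
$$
R_{\mathcal D,0}(f_w)\le R(g^J_{\mathbf w})\le R_{\mathcal D,\gamma}(f_w)+4^{-J}.
$$
Take expectations, and use (3), $4^{-J}\le4\Delta$ and $1/m\le\Delta$. This gives
$$
R_{\mathcal D,0}(f_w)\le2\,\mathbb E_{\mathbf w}\Lambda(g^J_{\mathbf w})+\Delta,\qquad\mathbb E_{\mathbf w}\Lambda(g^J_{\mathbf w})\le R_{\mathcal D,\gamma}(f_w)+5\Delta.\tag{4}
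$$

**Second Moments of the Increments.** Put $\varphi_0=\ell(g^0_{\mathbf w})$ and $\varphi_j=\ell(g^j_{\mathbf w})-\ell(g^{j-1}_{\mathbf w})$ for $1\le j\le J$. For every $\mathbf w$, the two rules in $\varphi_j$ differ only at nodes of level $j$. These form a fraction at most $4^{1-j}$ of any attacked graph. Jensen's inequality and Lemma 4.2(b) give
$$
\mathbb E\varphi_j^2\le\mathbb E\big\|c_{g^j_{\mathbf w}}(G)-c_{g^{j-1}_{\mathbf w}}(G)\big\|^2\le8\cdot4^{-j},
$$
where the expectation is over one training example. The final bound also holds for $j=0$.

**Final Bound.** The increment $\varphi_j$ depends only on $(w_0,\dots,w_j)$. Take the law of this tuple as the posterior, and the same Gaussian centered at zero as the prior. Then
$$
KL+\log\frac{2m}\delta\le\sum_{i=0}^j\frac{\Phi}{2\nu_i^2}+\log\frac{2m}\delta\le4^jC .
$$
Apply Lemma 3.1 to $\varphi_j$ and $-\varphi_j$, with $\kappa=4^j\Delta\le1$ and failure probability $\delta/(2m)$. With probability at least $1-\delta$, for all $j\le J$ and all $w\in\mathcal W$, the deviation of the $j$-th increment is at most $8\Delta+C/(m\Delta)=9\Delta$ in absolute value. Summing over $j$,
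$$
\big|\mathbb E_{\mathbf w}\Lambda(g^J_{\mathbf w})-\hat\Lambda_{S,\gamma}(w)\big|\le9(J+1)\Delta .
$$
Together with (4) and $J+1\le\log(em)$, this proves both inequalities. A minimizer exists because $\mathcal W$ is compact and the Gaussian average is continuous in $w$. ∎

### 4.2 Optimality of the Factor Two

From now on, the labels are binary and the threat model is the $k$-edge attack. A learner may be randomized and may know all the networks and distributions in the statement below.

**Theorem 4.4 (Lower Bounds for Edge Attacks).** *For every $\varepsilon\in(0,1/4]$ there are constants $N,h,\beta,c_0,\gamma_0>0$ such that the following holds for all $\eta\in[\varepsilon,1/4]$ and all integers $n,k$ with $1\le k\le\beta n$. In each part, $f_1,\dots,f_N$ are six-layer ReLU MPGNNs of width at most $h$. They use the matrix (1) and differ only in the last layer.*

*(a) (Arbitrary output, any number of graphs.) There are such networks and distributions $\mathcal D_1,\dots,\mathcal D_N$ on $n$-node labeled graphs with*
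$$
R_{\mathcal D_\theta,\gamma_0}(f_\theta)\le\eta+\varepsilon\quad\text{for all }\theta\in[N].
$$
*If $s\le c_0k\log(n/k)$, then for every $m$ and every learner, whose output $\hat f$ may be any function of the graph,*
$$
\max_{\theta\in[N]}\ \mathbb E\,R_{\mathcal D_\theta,0}(\hat f)\ge2\eta-\varepsilon ,
$$
*where $\hat f$ is trained on data from $\mathcal D_\theta$.*

*(b) (One graph, fixed labels.) There are such networks and an $n$-node graph $G_0$ with the following property. For every learner that reads at most $c_0k\log(n/k)$ labels and returns one of the networks, some labeling $y$ satisfies*
$$
\min_\theta r_{\gamma_0}(f_\theta;G_0,y)\le\eta+\varepsilon,\qquad\mathbb E\,r_0(\hat f;G_0,y)\ge2\eta-\varepsilon .
$$

*Both parts hold even if the learner chooses the labeled nodes adaptively. The degrees of the clean graphs, the norms of the feature rows and the weights are bounded in terms of $\varepsilon$ and $n/k$.*

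The proof is in Appendix A.3. For $k=\lfloor\beta n\rfloor$, the networks lie in a class $\mathcal W$ whose parameters do not depend on $n$. Letting $m\to\infty$ in part (a) shows that no algorithm can replace the factor $2$ in Theorem 4.1 by a smaller constant with any vanishing remainder. This remains true when a constant fraction of each graph is labeled. The choice $\eta=1/4$ gives the example in the abstract.

Part (b) must restrict the output, because on a single graph an unrestricted predictor can memorize the clean input and ignore the attack (Gosch et al., 2023).

With slightly more labels, ordinary adversarial training removes the factor. Let $\hat R_S(f)$ be the average, over the training graphs, of the largest fraction of labeled nodes that one attack misclassifies.

**Proposition 4.5.** *Let $\hat f$ minimize $\hat R_S$ over $N$ predictors. With probability at least $1-\delta$,*
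$$
R_{\mathcal D,0}(\hat f)\le\min_fR_{\mathcal D,0}(f)+\sqrt{\frac{k\log n}s}+\sqrt{\frac{2\log(2N/\delta)}m}.
$$
*If $\mathcal D$ is a point mass and $m=1$, the two square roots can be replaced by $\sqrt{2\log(2Nn^{2k}/\delta)/s}$.*

The proof is in Appendix A.1. For $k\le n^{0.99}$, fixed accuracy and finite classes, the optimal factor therefore falls from two to one at $s=\Theta(k\log n)$.

### 4.3 Comparison

For GCN, the remainder in Theorem 4.1 is
$$
O\Bigg(\log m\,\sqrt{\frac{B^2l^2(h+\log(lm))\,\Phi\prod_jM_j^2/\gamma^2+\log(m/\delta)}{m}}\Bigg).
$$
Up to logarithms, this is the graph-level bound of Sun and Lin (2024), with $B$ here bounding the attacked features. It involves neither $n$, the degrees nor the edge budget.

Their conclusion that edge attacks add no complexity thus survives in the remainder. For the achievable risk in node classification it fails. Without an attack, $O(\varepsilon^{-2}\log N)$ labels suffice to select an $\varepsilon$-optimal network among $N$. With an attack, Theorem 4.4 can require $\Omega(n)$ labels in a single graph.

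The natural pseudo-label criterion adds the clean error to the largest change that an attack causes in the clean predictions. The triangle inequality places it between the robust loss and three times the robust loss. Lemma 4.2 improves this guarantee to the optimal factor.

## 5. Discussion

We have determined the optimal approximation factor for robust node classification with few labels, and the number of labels per graph at which it disappears.

Our results are statistical. The point $c_g(G)$ can be approximated by the Frank–Wolfe method, in which each step attacks the current soft labels. An exact attack may be intractable, however, and we do not analyze the minimization over $w$. We have not optimized the dependence on the width. The lower bound uses the input connections $XU_j$, so it does not show that two is optimal for the subclass of plain GCNs.

Two questions remain. (i) Which conditions on the labels, such as homophily, restore the factor one with few labels? (ii) What factor is achievable when the learner and the adversary both run in polynomial time?

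## Appendix A. Proofs

### A.1 Basic Results

**Proposition A.1.** *For every $\lambda>0$ there is $D_0$ with the following property. For each $k\ge1$ there is a simple $D$-regular bipartite graph, with $1\le D\le D_0$ and both sides equal to $[2k]$, such that every $\omega:[2k]\to[0,2]$ with mean $\bar\omega$ satisfies*
$$
\frac1{2k}\sum_b\Big(\frac1D\sum_{\sigma\sim b}\omega(\sigma)-\bar\omega\Big)^2\le\lambda^2 .
$$

*Proof.* Fix an even $D\ge\max(4,9/\lambda^2)$. By Friedman (2008), for all large $k$ there is a simple $D$-regular graph on $2k$ vertices whose nontrivial eigenvalues are at most $3\sqrt D$ in absolute value. Its bipartite double cover works, because $\omega$ has variance at most $1$. For the finitely many remaining $k$, use the complete bipartite graph. ∎

**Proposition A.2.** *For all integers $T,q\ge1$ there are $T$-to-one maps $\pi_1,\pi_2,\pi_3:[Tq]\to[q]$ with the following property. If $u$ is uniform on $\{\pm1\}^{3\times q}$, then any family of at most $q/(16T)^2$ of the variables*
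$$
\chi_x(u)=u_{1,\pi_1(x)}\,u_{2,\pi_2(x)}\,u_{3,\pi_3(x)},\qquad x\in[Tq],
$$
*is independent and uniform.*

*Proof.* Choose the maps independently and uniformly. The property fails only if $\prod_{x\in I}\chi_x\equiv1$ for some nonempty set $I$ of size $i\le q/(16T)^2$. In that case, for each $j$, the set $I$ splits into pairs on which $\pi_j$ is constant.

There are at most $i^{i/2}$ pairings. Revealing the values of $\pi_j$ one at a time shows that each pairing has probability at most $(T/(Tq-i))^{i/2}\le(2/q)^{i/2}$. The failure probability is therefore at most
$$
\sum_{2\le i\le q/(16T)^2}\Big(\frac{eTq}i\Big)^i\Big(\frac{2i}q\Big)^{3i/2}\le\sum_{2\le i\le q/(16T)^2}\big(8T\sqrt{i/q}\big)^i\le\sum_{i\ge2}2^{-i}<1.\qquad∎
$$

*Proof of Proposition 4.5.* There are at most $n^{2k}$ attacks. For fixed $f,G,y$ and a fixed attack, the error on the labeled nodes is an average of $s$ independent Bernoulli variables, and its mean is the error on all nodes. Jensen's inequality and the sub-Gaussian maximal inequality give
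$$
R_{\mathcal D,0}(f)\le\mathbb E\hat R_S(f)\le R_{\mathcal D,0}(f)+\sqrt{k\log n/s}.
$$
Hoeffding's inequality over the $m$ graphs and a union bound over the predictors prove the first claim. For the second, apply Hoeffding's inequality over the $s$ nodes to all pairs of a predictor and an attack. ∎

### A.2 Results of PAC-Bayesian Analysis

*Proof of Lemma 3.1.* Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E_Ze^{-\kappa\varphi}\le\exp(-\kappa\mathbb E_Z\varphi+\kappa^2\mathbb E_Z\varphi^2)$. Hence
$$
V(\mathbf w)=\kappa\sum_i\big(\mathbb E_Z\varphi-\varphi(\mathbf w,Z_i)\big)-m\kappa^2\mathbb E_Z\varphi^2
$$
satisfies $\mathbb Ee^{V(\mathbf w)}\le1$ for each $\mathbf w$. By Markov's inequality, $\mathbb E_{Q_0}e^V\le1/\delta$ with probability at least $1-\delta$. Now use $\mathbb E_QV\le KL(Q\|Q_0)+\log\mathbb E_{Q_0}e^V$ and divide by $\kappa m$. ∎

### A.3 Results on Edge Attacks

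We build a blank graph with $N$ channels. Adding $2k$ edges writes a message into one channel, and the message can still be read after any $k$ flips. The network $f_\theta$ reads every channel except $\theta$. Under $\mathcal D_\theta$, this is the one channel through which an adversary can write the opposite of the blank graph's labels. The learner cannot find out which channel it is.

#### A.3.1 Construction

**Parameters.** Labels are $\pm1$. Put $\alpha=4\eta$ for part (a) and $\alpha=2\eta$ for part (b). Set
$$
\iota=\varepsilon/7,\qquad N=\lceil1/\iota\rceil,\qquad\gamma_0=\iota/100 .
$$
Define $\lambda$ by $3N(100N\lambda)^2=\iota$, and take $D_0$ and the bipartite graph from Proposition A.1. Choose an integer $T$ with
$$
e^{2\iota^2T}>8N(7N/\gamma_0)^{3N}.\tag{5}
$$
Let $r=\lfloor\log_2(n/k)/(6D_0)\rfloor$ and $q=2kr$. Choose $\beta$ so small that $k\le\beta n$ implies
$$
r\ge1/\iota,\qquad Tq\le\iota n,\qquad10N\sqrt{kn}\le\iota n .
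$$
Take the maps $\pi_j$ from Proposition A.2. With $c_0=1/(6D_0(16T)^2)$, we have $c_0k\log(n/k)\le q/(16T)^2$.

Fix an $r$-to-one map $b:[q]\to[2k]$. For $\sigma\in[2k]$, let $I_\sigma=\{(j,t)\in[3]\times[q]:\sigma\sim b(t)\}$. Each set $I_\sigma$ has $3rD$ elements, and each pair $(j,t)$ lies in $D$ of these sets.

**The Blank Graph $G_0$.** Each channel $i\in[N]$ has four kinds of nodes:

- a *bit* $(i,j,t)$ for each $(j,t)\in[3]\times[q]$;
- two *ports* $(i,\sigma,j,t,\pm)$ for each $\sigma$ and each $(j,t)\in I_\sigma$, both joined to the bit $(i,j,t)$;
- a *switch* $(i,\sigma,a)$ for each $\sigma$ and each $a\in\{\pm1\}^{I_\sigma}$, joined to the ports $(i,\sigma,j,t,a_{j,t})$ for $(j,t)\in I_\sigma$;
- one isolated *key* for each switch.

The number of channel nodes is at most $10Nk2^{3rD}\le10N\sqrt{kn}\le\iota n$.

For each $x\in[Tq]$, add $\mu=\lfloor(1-\iota)\alpha n/(Tq)\rfloor$ *targets of type $x$*. Join each of them to the $3N$ bits $(i,j,\pi_j(x))$. The number of targets is $\alpha'n$, where $\alpha-2\iota\le\alpha'\le\alpha$. Add isolated *fillers* to reach $n$ nodes.

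The features are a constant $1$, an indicator of keys, an indicator of each port type $(i,j,\pm)$, and numbers $\xi_{v,1},\dots,\xi_{v,N},\zeta_v$. At a target of type $x$, these numbers are $\xi_{x,i}\in\{\pm1\}$ and $\zeta_x\in[-\frac1{20},\frac1{20}]$, chosen in Lemma A.3. At all other nodes, $\xi_{v,i}=0$ and $\zeta_v=1$.

**Written Graphs and Labels.** Let $i\in[N]$ and $u\in\{\pm1\}^{3\times q}$. The graph $G_{i,u}$ is $G_0$ with $2k$ *planted* edges: for each $\sigma$, the switch $(i,\sigma,u|_{I_\sigma})$ is joined to its key. Let $G^{\rm mid}_{i,u}$ be $G_0$ with only the planted edges for $\sigma\le k$. Then
$$
G^{\rm mid}_{i,u}\in\mathcal U(G_0)\cap\mathcal U(G_{i,u}).\tag{6}
$$
The labeling $y^\pm_{i,u}$ equals $\pm\xi_{x,i}\chi_x(u)$ at targets of type $x$, and $+1$ at all other nodes.

**The Networks.** Let $d_{\max}$ be the maximum degree of $G_0$, and put $L=(d_{\max}+202)^2$. All bit–port edges have the same entry $p_1$ in $P_{G_0}$, and all target–bit edges have the same entry $p_2$. By universal approximation (Leshno et al., 1993), there is a ReLU network $\Pi$ with one hidden layer such that
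$$
|\Pi(t_0,t_1,t_2,t_3)-t_0t_1t_2t_3|\le\gamma_0/N\quad\text{on }[-1,1]^4 .
$$
On an input graph with diffusion matrix $P$, the first four layers are
$$
H_1=\mathbb 1_{\rm keys},\qquad H_2=PH_1,\qquad H_3^{i,j,\pm}=\mathrm{ReLU}\big(\mathbb 1_{\text{ports of type }(i,j,\pm)}-L\,PH_2\big),\qquad H_4=\frac{PH_3}{Dp_1}.
$$
All of these are nonnegative, so they are ReLU layers. Put $z_{v,i,j}=\big(PH_4^{i,j,-}-PH_4^{i,j,+}\big)_v/p_2$. The fifth layer computes $\mathrm{ReLU}(\pm\zeta_v)$ and the hidden units of $N$ copies of $\Pi$, taking biases from the constant feature. The last layer of $f_\theta$ gives class $\pm1$ the output $\pm F_\theta(v)/2$, where
$$
F_\theta(v)=\zeta_v+\sum_{i\ne\theta}\Pi(\xi_{v,i},z_{v,i,1},z_{v,i,2},z_{v,i,3}).
$$
The margin at $v$ is therefore $y_vF_\theta(v)$.

The width and the feature norms are bounded in terms of $\varepsilon$. Switches, ports, bits and targets have degrees $3rD$, $1+2^{3rD-1}$, $2D+T\mu$ and $3N$ in $G_0$. These are bounded in terms of $\varepsilon$ and $n/k$, and hence so are the weights.

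#### A.3.2 Behavior under Attack

Suppose that $G'$ is obtained by at most $k$ flips from $G_0$ or from a written graph. A node is *touched* if it is an endpoint of a flip. A bit is *intact* if neither it nor any of its ports is touched. A target is *intact* if it is untouched and all its bits are intact.

Each touched node spoils at most one bit or one target, and each bit serves a fraction $1/q$ of the targets. So the fraction of targets that are not intact is at most $2k/q\le\iota$. An untouched filler has margin at least $1-\gamma_0>\gamma_0$. Hence at most $\iota n+2k\le2\iota n$ nodes other than targets have margin at most $\gamma_0$.

For a port, let $o\in[0,1]$ be one minus its value in the column of $H_3$ for its own type. Define
$$
\hat u^i_{j,t}=\frac1D\sum_{\sigma\sim b(t)}\big(o(i,\sigma,j,t,+)-o(i,\sigma,j,t,-)\big)\in[-1,1].
$$
Each column of $H_3$ vanishes outside the ports of its type. At an intact bit $(i,j,t)$, we therefore have $H_4^{i,j,-}-H_4^{i,j,+}=\hat u^i_{j,t}$, and the other columns of $H_4$ vanish. At an intact target, $H_4$ vanishes. Thus an intact target $v$ of type $x$ has $z_{v,i,j}=\hat u^i_{j,\pi_j(x)}$. Extending $\chi_x$ to real arguments by the same product, we obtain
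$$
\Big|F_\theta(v)-\zeta_x-\sum_{i\ne\theta}\xi_{x,i}\chi_x(\hat u^i)\Big|\le\gamma_0.\tag{7}
$$

**Lemma A.3.** *The features $\xi,\zeta$ can be chosen so that $r_{\gamma_0}(f_\theta;G_0,y^-_{\theta,u})\le\alpha/2+5\iota$ for all $\theta$ and $u$.*

*Proof.* Choose all $\xi_{x,i}$ and $\zeta_x$ independently and uniformly in their ranges. Take a grid of at most $7N/\gamma_0$ points in $[-1,1]$ that approximates every point within $\gamma_0/(3N)$. Fix $\theta$, $u$ and grid-valued arrays $(\tilde u^i)_{i\ne\theta}$. Consider the events
$$
-\xi_{x,\theta}\chi_x(u)\Big(\zeta_x+\sum_{i\ne\theta}\xi_{x,i}\chi_x(\tilde u^i)\Big)\le3\gamma_0,\qquad x\in[Tq].\tag{8}
$$
They are independent. The bracket is independent of $\xi_{x,\theta}$, and it lies in $[-3\gamma_0,3\gamma_0]$ with probability at most $60\gamma_0\le\iota$. So each event has probability at most $1/2+\iota$.

By Hoeffding's inequality, the probability that more than $(1/2+2\iota)Tq$ of them occur is at most $e^{-2\iota^2Tq}$. There are at most $N8^q(7N/\gamma_0)^{3Nq}$ choices of $\theta,u,\tilde u$. By (5), some $\xi,\zeta$ avoid this outcome for every choice. Fix such features.

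Now take any attack on $G_0$ and round its arrays $\hat u^i$ to the grid. The sum in (7) changes by at most $\gamma_0$. So an intact target with margin at most $\gamma_0$ has a type that satisfies (8). The total loss is at most $\alpha'(1/2+3\iota)+2\iota\le\alpha/2+5\iota$. ∎

**Lemma A.4.** *If $i\ne\theta$, then $r_{\gamma_0}(f_\theta;G_{i,u},y^+_{i,u})\le4\iota$ for all $u$.*

*Proof.* Fix an attack on $G_{i,u}$. For $i'\in[N]$, call $(i',\sigma)$ *forged* if an inserted edge joins a key to a switch $(i',\sigma,a)$. Call $(i,\sigma)$ *erased* if its planted edge is deleted, or if an endpoint of that edge meets more than $200$ flips. Pairs in other channels are never erased. Let $\omega_{i'}(\sigma)\in\{0,1,2\}$ count how many of these two properties $(i',\sigma)$ has.

A flip forges at most one pair or deletes one planted edge, and cannot do both. At most $k/100$ nodes meet more than $200$ flips, and the planted edges are disjoint. Therefore
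$$
\sum_{i'}\bar\omega_{i'}\le\frac{1.01k}{2k}=0.505 .
$$

Consider a port of an intact bit. The column $H_2$ vanishes at this port and at its bit, and it is positive at a switch only if that switch is adjacent to a key. There are two cases.

- If the port is not adjacent to a planted switch and its pair $(i',\sigma)$ is not forged, then $o=0$.
- If the port is adjacent to a planted switch and its pair is not erased, then the port, the switch and the key have degrees at most $d_{\max}+201$. Hence $PH_2\ge1/L$ at the port, and $o=1$.

The ports adjacent to planted switches are exactly the ports $(i,\sigma,j,t,u_{j,t})$. At intact bits, it follows that
$$
u_{j,t}\,\hat u^i_{j,t}\ge1-\frac1D\sum_{\sigma\sim b(t)}\omega_i(\sigma),\qquad|\hat u^{i'}_{j,t}|\le\frac1D\sum_{\sigma\sim b(t)}\omega_{i'}(\sigma)\quad(i'\ne i).\tag{9}
$$

Put $e_{i'}=\bar\omega_{i'}+1/(100N)$, so that $\sum_{i'}e_{i'}\le0.515$. Call $b\in[2k]$ *typical* if $\frac1D\sum_{\sigma\sim b}\omega_{i'}(\sigma)\le e_{i'}$ for all $i'$. By Proposition A.1 and Chebyshev's inequality, the atypical fraction is at most $N(100N\lambda)^2=\iota/3$.

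For uniform $x$, each $b(\pi_j(x))$ is uniform. So all but a fraction $2\iota$ of the targets are intact and have three typical values $b(\pi_j(x))$. By (7) and (9), the margin at such a target is at least
$$
(1-e_i)^3-\sum_{i'\ne i}e_{i'}^3-\tfrac1{20}-\gamma_0\ \ge\ (1-e_i)^3-(0.515-e_i)^3-\tfrac1{20}-\gamma_0\ \ge\ 0.485^3-\tfrac1{20}-\gamma_0\ >\ \gamma_0 .
$$
The remaining targets and the other nodes contribute at most $4\iota$. ∎

#### A.3.3 Proof of Theorem 4.4

**Part (a).** To sample from $\mathcal D_\theta$, draw $u$ and $i$ uniformly and independently. Output $(G_0,y^-_{\theta,u})$ or $(G_{i,u},y^+_{i,u})$, each with probability $1/2$. Lemmas A.3 and A.4 give
$$
R_{\mathcal D_\theta,\gamma_0}(f_\theta)\le\tfrac12(\alpha/2+5\iota)+\tfrac12(4\iota+1/N)\le\eta+\varepsilon .
$$

The written examples do not depend on $\theta$. On a blank example, nodes other than targets have label $+1$, and targets of the same type share a label. By Proposition A.2, the labels of any $s$ or fewer distinct types are independent and uniform. So every possible sequence of queries and answers has the same probability for all $\theta$, even under adaptive querying. Consequently, the law of $\hat f$ does not depend on $\theta$.

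Let $f$ be any predictor, and let $\mathrm{err}(f(G'),y)$ be its fraction of nodes with margin at most $0$. By (6),
$$
\frac1N\sum_\theta R_{\mathcal D_\theta,0}(f)\ge\frac12\,\mathbb E_{i,u}\Big[\mathrm{err}\big(f(G^{\rm mid}_{i,u}),y^-_{i,u}\big)+\mathrm{err}\big(f(G^{\rm mid}_{i,u}),y^+_{i,u}\big)\Big]\ge\frac{\alpha'}2\ge2\eta-\iota .
$$
The second inequality holds because the two labelings are opposite at every target. Averaging over the common law of $\hat f$ proves (a).

**Part (b).** Label $G_0$ by $y=y^-_{\theta,u}$, with $\theta$ and $u$ uniform and independent. Since $\alpha=2\eta$, Lemma A.3 gives $r_{\gamma_0}(f_\theta;G_0,y)\le\eta+\varepsilon$.

Let $\theta'\ne\theta$. By (6) and Lemma A.4, the prediction of $f_{\theta'}$ on $G^{\rm mid}_{\theta,u}$ agrees with $y^+_{\theta,u}$ at all but $4\iota n$ nodes. Since this graph is also an attack on $G_0$,
$$
r_0(f_{\theta'};G_0,y)\ge\alpha'-4\iota\ge2\eta-6\iota .
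$$
As in part (a), the observations are independent of $\theta$. The learner therefore selects the index $\theta$ with probability $1/N\le\iota$, and its expected loss is at least $2\eta-7\iota=2\eta-\varepsilon$. Some fixed pair $(\theta,u)$ attains at least this average. ∎
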